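\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\T}{{\cal T}}
\newcommand{\R}{{\cal R}}
\newcommand{\E}{{\rm E}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\spn}[1]{\langle #1\rangle}
\title{How Many Variables Must Stepwise Screening Admit?\\ Matching Bounds for Fixed Interaction Models in Correlated Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of aggregated correlation screening assumes that every true effect is marginally correlated with the response. We determine the cost of dropping this assumption. The regression function is a fixed polynomial in $s$ of $p$ Gaussian variables, and any $2s$ variables are well conditioned up to a sufficiently large constant. We consider all methods that repeatedly admit the best set of at most $t$ variables, scoring each set arbitrarily from its own columns, the admitted columns, and the response. Suppose that the covariance eigenvalues lie in $[n^{-b},n^a]$, that $p$ is large enough, and that $\log p=n^{o(1)}$. The minimax number of admitted variables has exact order $n^{\min(a\kappa,b)}$ if $b<1/2$, $n^{\min(a\kappa,a+b)}$ if $1/2\le b<1$, and $n^{a\kappa}$ if $b\ge1$. Here $\kappa$ is a base packing number of the partial derivatives of the regression function. It equals $\max(s-t,0)$ for a linear model, and it is zero if the derivatives are linearly independent. In the latter case a bounded number of variables suffices, although aggregated correlation screening can fail with $n$ variables.
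\end{abstract}

\section{Introduction}
\label{sec:introduction}

A screening method should return a short list that contains every variable appearing in a main effect or an interaction. We study how short the list can be when the explanatory variables are correlated. The data $({\bf X},{\bf y})$ are $n$ independent copies of
\begin{equation}
\label{eq:model}
y=f(x_\T)+\epsilon,\qquad x\sim{\cal N}(0,\Sigma),\qquad \epsilon\sim{\cal N}(0,\sigma^2),
\end{equation}
where $x\in\mathbb R^p$ and $\epsilon$ are independent and $\sigma>0$. The covariance matrix $\Sigma$ and the ordered set $\T$ of $s$ active variables are unknown. The function $f$ is a fixed polynomial of degree $q$ that depends on all its $s$ arguments. The usual interaction model is
\begin{equation}
\label{eq:quadratic}
f(z)=\beta_0+\sum_j\beta_jz_j+\sum_{j<k}\beta_{jk}z_jz_k .
\end{equation}
No hierarchy is imposed.

Zhang~\cite{zhang2024} proposed screening variables instead of effects. That method, the AcorSIS, ranks $x_j$ by the largest absolute sample correlation of $y$ with $x_j$ or with a product $x_jx_k$, $k\ne j$. Condition 2 of~\cite{zhang2024} requires every true effect to have a sizable marginal correlation with $y$. Condition 3 keeps the eigenvalues of small Gram matrices of effects between $n^{-1/2+c_3}$ and $n^{1/2-c_4}$. The first requirement can fail by cancellation, and the second limits collinearity. We ask how far the theory can be freed from them if the correlation is replaced by any other score and the ranking is iterated. We measure collinearity in the population, by $\lambda_{\max}(\Sigma)\le L$ and $\lambda_{\min}(\Sigma)\ge1/\Lambda$, and assume throughout that any $2s$ variables are well conditioned.

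Our main contribution is a lower bound for all stepwise methods that score $t$ variables at a time, together with an algorithm that attains it. The form of $f$ affects the order of the answer only through an integer $\kappa$, which we call the packing index. If the constant that bounds the conditioning of $2s$ variables is large enough, the number of variables that must be admitted has the following order.
\begin{center}
\begin{tabular}{ll}\hline
Sample size & Number of variables\\\hline
$n\gtrsim\Lambda^2\log p$ & $\min(p,\ L^\kappa,\ \Lambda)$\\
$\Lambda\log p\lesssim n\lesssim\Lambda^2$ & $\min(p,\ L^\kappa,\ L\Lambda)$\\
$\log p\lesssim n\lesssim\Lambda$ & $\min(p,\ L^\kappa)$\\\hline
\end{tabular}
\end{center}
Three conclusions follow. First, the list size need not be linear in $L$, as it is under a marginal correlation condition~\cite{fanlv2008}: any integer power can be necessary. Second, there are phase transitions when the smallest eigenvalue is near $n^{-1/2}$, the scale in Condition 3, and near $n^{-1}$. Third, interactions can make screening easier. If the matrix $(\beta_{jk})$ in~\eqref{eq:quadratic} is nonsingular, then $\kappa=0$, and neither $L$ nor $\Lambda$ matters.

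A second contribution concerns the AcorSIS itself. For every model that consists of two or more pairwise interactions and no main effects, we construct a design in which an active variable has zero aggregated correlation. This includes a model from the simulations of~\cite{zhang2024}.

Screening without marginal correlation conditions has been studied for forward regression~\cite{wang2009}, iterated screening~\cite{zhangjiang2018}, the HOLP projection~\cite{wangleng2016}, and, under strong heredity, the iFORM~\cite{haozhang2014}. These results assume eigenvalue bounds for large sets of variables. In linear regression, greedy and thresholding methods find a superset of the support whose size is linear in a restricted condition number~\cite{axiotis2020}; see also~\cite{shalev2010}. Our upper bound of order $\Lambda$ is therefore essentially known for linear $f$. An example in~\cite{foster2015} shows that this linear dependence is necessary for several standard algorithms. Our lower bounds apply to arbitrary scores and to every polynomial. To our knowledge, the index $\kappa$ and the rates $L^\kappa$ and $L\Lambda$ are new.

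The algorithm uses several known ideas. The squared response was used for interaction screening in~\cite{fankong2016}. Rank is known to help in joint sparse recovery, where the MUSIC algorithm and its reduced-rank versions~\cite{feng1996,davies2012} are the models for our certificates. Growing a candidate set along correlations resembles the iterative peeling of~\cite{kelner2023}, which treats prediction in linear regression with known $\Sigma$. We also use the Frank--Wolfe method~\cite{frank1956}, the debiasing constraint of~\cite{javanmard2014}, and the relaxation method for linear inequalities~\cite{motzkin1954}.

Section~\ref{sec:method} defines the methods, the index, and the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} works out examples, and Section~\ref{sec:discussion} discusses the limitations. The appendix contains the lower bound construction and the proofs.

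\section{Method}
\label{sec:method}

We write $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ for the usual vector norms, $\|w\|_\Sigma^2=w^\top\Sigma w$, and $e_k$ for the $k$th coordinate vector. Vectors indexed by a subset of $\{1,\dots,p\}$ are extended by zeros.

\subsection{Stepwise Screening and the Packing Index}

A {\it stepwise method of order $t$ and size $d$} performs finitely many steps. In each step it gives a score to every set $A\subseteq\{1,\dots,p\}$ with $|A|\le t$, including the empty set. The score of $A$ may be any measurable function of $A$, the columns ${\bf X}_A$, the response ${\bf y}$, the earlier winners and their columns, and a random seed independent of the data. The highest score wins, with ties broken by a fixed ordering, and the variables of the winner are {\it admitted}. If this would bring the number of admitted variables above $d$, the method stops instead. Let $\hat{\cal S}$ be the set of all admitted variables. A method may later disregard a variable, but that variable still counts toward $d$.

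Marginal rankings, iterated screening, forward regression, and the iFORM have order one. The all-pairs SIS~\cite{hallxue2014} has order two. So does the AcorSIS, which admits singletons and pairs in decreasing order of absolute correlation, and so do its distance correlation and likelihood ratio variants in~\cite{zhang2024}. Methods whose scores involve all the columns at once, such as the HOLP, are outside the class.

For a set $V$ of active variables, let $\spn V$ be the linear span of the polynomials $\partial_jf$, $j\in V$. In~\eqref{eq:quadratic}, $\partial_jf=\beta_j+\sum_{k\ne j}\beta_{jk}z_k$ lists the effects that the AcorSIS aggregates for the $j$th variable. A nonempty set $K$ is {\it $t$-robust} if $\spn{K\setminus D}=\spn K$ whenever $|D|\le t$. This forces $|K|>t$. The {\it packing index} $\kappa_t(f)$ is the largest $\kappa$ for which there are disjoint sets $V_1,\dots,V_\kappa$ with
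\begin{equation}
\label{eq:index}
\spn{V_1}=\cdots=\spn{V_\kappa}\quad\mbox{and}\quad V_\kappa\mbox{ $t$-robust}.
\end{equation}
It is zero if no set is $t$-robust. Rescaling the variables does not change it.

Let $\R$ be the span of the gradients $\nabla f(z)$, $z\in\mathbb R^s$, and let $P$ be the orthogonal projection onto $\R$. The directional derivative $\partial_wf$ vanishes identically if and only if $Pw=0$, so $f(z)=f(Pz)$. The elements of $\R$ are the vectors obtained by applying one linear functional to all the $\partial_jf$. Hence, for $V\subseteq W$,
\begin{equation}
\label{eq:duality}
\spn V=\spn W\iff\mbox{every $w\in\R$ that vanishes on $V$ vanishes on $W$}.
\end{equation}

\subsection{A Three-Stage Algorithm}
\label{subsec:algorithm}

The algorithm has versions (a), (b), and (c), one for each row of the table in Section~\ref{sec:introduction}. Its inputs are $s$, $q$, $\dim\R$, $\kappa=\kappa_t(f)$, and tuning parameters $m,R,\theta,\eta,\rho$ that are chosen in the proofs. Each moment $\E(y^ix^\alpha)$, where $i\le2$ and $x^\alpha$ is a monomial of degree at most $2q$, is estimated by a median of means from the first half of the sample. The estimates $\hat\Sigma$, $\hat J$, $\hat\mu_\alpha$, and $\hat\psi_\alpha$ below are obtained by plugging in these moments.

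{\it Anchor stage.} For a set $F$ and a vector $c$ indexed by $F$, let
$$
J(F,c)=\sum_{i=1}^{2q}\left|\cov\{y^2,(c^\top x_F)^i\}\right|.
$$
Start with $F=\emptyset$. Until $|F|=\dim\R$, admit and add to $F$ the variable $k\notin F$ that maximizes $\min_{|c|=1}\hat J(F\cup\{k\},c)$.

{\it Approximation stage.} From now on, $x^\alpha$ ranges over the monomials in $x_F$ of degree at most $q-1$. Put $v_\alpha=\E\{x^\alpha\nabla f(x_\T)\}\in\R$ and $\psi_\alpha=\E(y\nabla x^\alpha)$. The vector $\psi_\alpha$ is supported on $F$. Gaussian integration by parts gives
\begin{equation}
\label{eq:stein}
\mu_\alpha:=\Sigma v_\alpha=\E(yx^\alpha x)-\Sigma\psi_\alpha ,
\end{equation}
so the $k$th entry of $\mu_\alpha$ can be estimated from $y$, $x_F$, and $x_k$. For each $\alpha$, start with $w_0=0$. For $i=0,\dots,m-1$, compute $g=\hat\Sigma w_i-\hat\mu_\alpha$, admit the $k$ that maximizes $|g_k|$, and set
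$$
w_{i+1}=\{iw_i-R\,{\rm sign}(g_k)e_k\}/(i+1).
$$
Let $\hat v_\alpha=w_m$, and let $G$ be the set of all variables admitted so far.

{\it Confirmation stage.} For a set $S$, let $S^+=S\cup\{k:\max_{l\in S}|\hat\Sigma_{kl}|\ge2\eta\}$.
\begin{itemize}
\item[(a)] Output $\hat\T=\{j:\max_\alpha|\hat v_{\alpha j}|>\theta/(2R)\}$.
\item[(b)] Start with $\hat\T=\emptyset$ and repeat $s$ times: admit $(G\cup\hat\T)^+$, and add to $\hat\T$ each of its members that passes the test below.
\item[(c)] Start with $\hat\T=\emptyset$ and repeat $s$ times: put $S_0=G\cup\hat\T$ and admit $S_i=S_{i-1}^+$ for $1\le i\le\kappa$. Then admit one set $D$ with $|D|\le t$ such that $S_\kappa\cup D$ certifies some $j\notin\hat\T$, and add this $j$ to $\hat\T$.
\end{itemize}

In (c), a set $S$ {\it certifies} $j$ if there are a vector $w$ with at most $s$ nonzero entries, all in $S$, and coefficients $c=(c_\alpha)$ such that
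\begin{equation}
\label{eq:certificate}
|w|\le1,\quad |w_j|\ge\theta,\quad |c|_1\le R,\quad u^\top\hat\Sigma u\le\delta\theta^2/2\ \mbox{ for }\ u=w-\sum_\alpha c_\alpha\hat v_\alpha .
\end{equation}
The constant $\delta$ is that of Condition A in Section~\ref{sec:theory}.

The test of $j$ in (b) uses the second half of the sample. Let it have $n'$ rows and design matrix $\tilde{\bf X}$, let $\tilde\Sigma=\tilde{\bf X}^\top\tilde{\bf X}/n'$, and let $Y_\alpha$ be the vector of its values of $yx^\alpha$. Start with $\pi=0\in\mathbb R^p$. While $g=e_j-\tilde\Sigma\pi$ has $|g|_\infty>\rho$, and for at most $16\Lambda/(\rho^2\delta)$ steps, admit the $k$ that maximizes $|g_k|$ and add $(\rho\delta/4){\rm sign}(g_k)$ to $\pi_k$. Put
$$
\tilde v_{\alpha j}=(\tilde{\bf X}\pi)^\top Y_\alpha/n'-\hat\psi_{\alpha j}.
$$
The variable $j$ passes if $\max_\alpha|\tilde v_{\alpha j}|>\theta/(2R)$.

\subsection{Computation and Possible Extension}

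Every score above involves only the response, the admitted variables, and the candidate. The search for $D$ has order $t$, and all other steps have order one. If $\kappa_1(f)=0$, version (c) makes a bounded number of passes over the $p$ variables. Each score then needs $O(n)$ operations on the data and an optimization of fixed dimension, so no search over pairs is needed.

Model~\eqref{eq:model} includes interactions of any fixed order, which~\cite{zhang2024} left for future work. Part (a) of Theorem~\ref{thm:lower} also covers generalized linear models, because its proof uses only that the conditional law of $y$ is determined by $f(x_\T)$.

\section{Theoretical Property}
\label{sec:theory}

The packing index is close to the largest ratio of a number of variables to the rank of their effects.

\begin{lem}
\label{lem:index}
We have $\kappa_1(f)=0$ if and only if $\partial_1f,\dots,\partial_sf$ are linearly independent. If $\varrho=\max_{V\ne\emptyset}|V|/\dim\spn V$, then $\lfloor\varrho\rfloor-t\le\kappa_t(f)<\varrho$.
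\end{lem}

Let $t\ge1$, $p\ge2s$, $0<\delta\le1$, and $L,\Lambda\in[1/\delta,\infty]$, with the convention $\infty^0=1$. We use three conditions.

{\it Condition A.} Every principal submatrix of $\Sigma$ of order $2s$ has its eigenvalues in $[\delta,1/\delta]$.

{\it Condition B.} $\lambda_{\max}(\Sigma)\le L$.

{\it Condition C.} $\lambda_{\min}(\Sigma)\ge1/\Lambda$.

Condition A makes $\T$ identifiable. Conditions B and C are population analogues, for the variables, of the two halves of Condition 3 in~\cite{zhang2024}. Each disappears when its parameter is infinite. Let $d_t^*$ be the smallest $d$ for which some stepwise method of order $t$ and size $d$ has $\Pr(\T\subseteq\hat{\cal S})\ge1/2$ for every $\T$ and every $\Sigma$ satisfying Conditions A--C. The method may know $f,\sigma,\delta,L$, and $\Lambda$. Clearly $s\le d_t^*\le p$. We write $\kappa=\kappa_t(f)$.

\begin{thm}
\label{thm:lower}
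(Lower bounds for stepwise methods). There are positive constants $\delta_0,c,C$, depending only on $f,\sigma,t$, such that if $\delta\le\delta_0$, then for all $n,p,L,\Lambda$,
\begin{itemize}
\item[(a)] $d_t^*\ge c\min(p,L^\kappa,\Lambda)$;
\item[(b)] $d_t^*\ge c\min(p,L^\kappa,L\Lambda)\exp(-Cn/\Lambda^2)$;
\item[(c)] $d_t^*\ge c\min(p,L^\kappa)\exp(-Cn/\Lambda)$.
\end{itemize}
\end{thm}

The design behind Theorem~\ref{thm:lower} is a tree of depth $\kappa$ whose branching is limited by $L$. The active variables from $V_1,\dots,V_\kappa$ lie on one path from the root to a leaf. Any $t$ variables of that leaf can be imitated at the other leaves, so a stepwise method must try a constant fraction of the leaves.

\begin{thm}
\label{thm:upper}
(Upper bounds with exact recovery). Assume Conditions A--C, with any $\delta$. There are a constant $C$, depending only on $f,\sigma,t,\delta$, and tuning parameters not depending on $\T$ or $\Sigma$, with the following property. In each case below, the algorithm stopped at the stated size outputs $\hat\T=\T$ with probability at least $\max\{1/2,\,1-C/\min(n,p)\}$:
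\begin{itemize}
\item[(a)] $n\ge C\Lambda^2\log p$, with version (a), of order one and size $C\Lambda$;
\item[(b)] $n\ge C\Lambda\log p$, with version (b), of order one and size $CL\Lambda$;
\item[(c)] $n\ge C\log p$, with version (c), of order $t$ and size $CL^\kappa$.
\end{itemize}
\end{thm}

The two theorems give the table in Section~\ref{sec:introduction}. For polynomial eigenvalue bounds they leave no gap.

\begin{cor}
\label{cor:phase}
(Exact order of the screening size). Fix $\delta\le\delta_0$ and $a,b>0$. Let $L=n^a$, $\Lambda=n^b$, $p\ge\max(2n,n^{a\kappa})$, and $\log p=n^{o(1)}$. As $n\to\infty$,
$$
d_t^*\asymp\begin{cases}n^{\min(a\kappa,\,b)},& b<1/2,\\ n^{\min(a\kappa,\,a+b)},& 1/2\le b<1,\\ n^{a\kappa},& b\ge1.\end{cases}
$$
\end{cor}

In this setting the customary size $n/\log n$ is sufficient for some method of order $t$ exactly when the exponent is less than one. The transition at $b=1/2$ is a jump if $a\kappa>1/2$, and the transition at $b=1$ is a jump if $a(\kappa-1)>1$.

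\begin{thm}
\label{thm:acor}
(Failure of the AcorSIS). Let $f(z)=\sum_{j<k}\beta_{jk}z_jz_k$ have at least two nonzero terms. In the setting of Corollary~\ref{cor:phase} with $\delta$ small enough, there are designs satisfying Conditions A--C for all large $n$ on which, with probability tending to one, some active variable is not among the $n$ variables with the largest aggregated correlations.
\end{thm}

\section{Example}
\label{sec:example}

{\it Main effects.} If $f$ is linear, all nonempty sets have the same span, and a set is $t$-robust when it has more than $t$ elements. Thus $\kappa_t=\max(s-t,0)$. Without Condition C, every method of order one, including every form of iterated marginal screening, needs order $\min(p,L^{s-1})$ variables in the worst case, however large $n$ is.

{\it Gene--environment interactions.} Let $f=\sum_{j\le g}\sum_{k\le h}\beta_{jk}z_jz_k'$ for $g$ genes and $h\le g$ exposures, where any $h$ rows of $(\beta_{jk})$ are linearly independent. The $t$-robust sets are the sets of at least $h+t$ genes, and the sets with the same span are the sets of at least $h$ genes. Hence $\kappa_t=\lfloor\max(g-t,0)/h\rfloor$. More exposures give a smaller exponent.

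{\it The simulation models of~\cite{zhang2024}.} All three models contain the interactions $3(x_1x_4+x_1x_5+x_5x_6)$. In Cases (a) and (b), the only linear relation among the derivatives is $\partial_2f=\partial_3f$, so $\kappa_1=1$ and $\kappa_2=0$. Adding $k$ further variables with main effects only would raise $\kappa_2$ to $k$.

Case (c) has no main effects, and $\kappa_1=0$. By Theorem~\ref{thm:upper}(c), a method of order one and bounded size recovers $\T$ under Condition A alone. Now give $(x_4,x_1,x_5,x_6)$ the correlation matrix
$$
\begin{pmatrix}1&1/2&-1/2&1/4\\1/2&1&-3/4&3/8\\-1/2&-3/4&1&1/4\\1/4&3/8&1/4&1\end{pmatrix},
$$
which is positive definite because its pivots are $1$, $3/4$, $5/12$, and $3/20$. Direct calculation gives
$$
\cov(y,x_4)=\cov(y,x_4x_1)=\cov(y,x_4x_5)=\cov(y,x_4x_6)=0 .
$$
If the other variables are independent of these four, the population aggregated correlation of $x_4$ is zero. All of its second-order signal is in $\cov(y,x_4^2)=3/4$, and $x_4^2$ is the one product that the AcorSIS excludes.

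\section{Discussion}
\label{sec:discussion}

The results support the proposal in~\cite{zhang2024} to screen variables instead of effects. They also show what a maximum over effects leaves out. Under correlated designs, the worst-case difficulty depends on the linear relations among the effects of different variables.

Our statements have four limitations. The function $f$ is fixed, and we have not tracked the constants as $s$ grows or as $f$ approaches a function with a larger index. The tuning parameters depend on $f$ and partly come from compactness arguments, so the algorithm shows attainability and has not been tested on data. The lower bounds concern stepwise methods and count every variable ever admitted. Finally, the bounds need not match in the two logarithmic windows between the rows of the table.

\appendix

\section{The Tree Design}
\label{sec:tree}

Let $\kappa\ge1$, take $V_1,\dots,V_\kappa$ as in~\eqref{eq:index}, and put $K=V_\kappa$ and $r=\dim\spn K$. After discarding elements, we may assume that $|V_i|=r$ for $i<\kappa$. Let $W=\bigcup_iV_i$. Let $B$ be the $r\times|W|$ matrix whose columns are the coordinates of $\partial_jf$, $j\in W$, in a basis of $\spn K$. The submatrices $B_{V_i}$, $i<\kappa$, are invertible. Since $B_K$ has rank $r$, we can choose the basis so that $B_KB_K^\top=I$. The function $f$ is constant along the kernel of $B$, so
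$$
f(z)=h(Bz_W,z_{W^c})
$$
for a polynomial $h$.

Let $Q=I-B_K^\top B_K$, the projection onto the kernel of $B_K$. A {\it type} is a subset $D\subset K$ with $|D|=t$. For every type, $Q_{DD}$ is positive definite. Indeed, if $w$ is supported on $D$ and $Qw=0$, then $w=B_K^\top u$ with $B_{K\setminus D}^\top u=0$, and robustness gives $u=0$.

For integers $1\le N\le N_1$, take a tree of depth $\kappa$ in which the root $o$ has $N_1$ children and every other internal node has $N$ children. It has $M=N_1N^{\kappa-1}$ leaves. Write $v^-$ for the parent of $v$. Choose a true leaf $\ell^*$ and a type for each other leaf; these other leaves are {\it decoys}. One observation is generated from independent vectors $\xi_v\sim{\cal N}(0,I_r)$ at the internal nodes and $g_\ell\sim{\cal N}(0,I_{|K|})$ at the leaves.
\begin{itemize}
\item An internal node $v$ at depth $i\ge1$ carries the $r$ variables $x^{(v)}=B_{V_i}^{-1}(\xi_{v^-}-\xi_v)$.
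\item A leaf $\ell$ carries $|K|$ variables. At the true leaf they are $x^{(\ell)}=B_K^\top\xi_{\ell^-}+Qg_\ell$. At a decoy of type $D$, the same formula gives the coordinates in $D$, and the other coordinates are fresh standard normal variables.
\item A vector $x'$ indexed by $W^c$ and all remaining variables are fresh standard normal variables.
\end{itemize}
This is possible when $sM\le p$. The positions of the variables do not depend on $\ell^*$ or on the types. The active variables are $x'$ and the variables on the path from $o$ to $\ell^*$. Along this path $Bx_W$ telescopes to $\xi_o$, so~\eqref{eq:model} becomes $y=h(\xi_o,x')+\epsilon$.

We call this Design (a). For $0<\nu\le1$, we define two variants with the same active set, using a further independent standard normal vector $\omega$. Design (b) adds $\sqrt\nu B_K^\top\omega$ to $x^{(\ell^*)}$, so that $y=h(\xi_o+\sqrt\nu\omega,x')+\epsilon$. Design (c) adds $\sqrt\nu\omega$ to the whole vector $x$ and then generates $y$ by~\eqref{eq:model}.

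\begin{lem}
\label{lem:design}
There is a constant $C_1$, depending only on $f$ and $t$, such that the three designs satisfy Condition A with $\delta=1/C_1$ and have $\lambda_{\max}(\Sigma)\le C_1N_1$. Moreover, $1/\lambda_{\min}(\Sigma)$ is at most $C_1M$ in (a), $C_1(N^{\kappa-1}+1/\nu)$ in (b), and $1/\nu$ in (c).
\end{lem}

\section{Proofs}
\label{sec:proofs}

\noindent{\bf Proof of Lemma~\ref{lem:index}.} A minimal dependent set is $1$-robust, and an independent set is not. The union of the sets in~\eqref{eq:index} has rank $r$ and at least $\kappa r+t$ elements, so $\kappa<\varrho$. Edmonds' theorem~\cite{edmonds1965} states that $W$ contains $k$ disjoint bases of $\spn W$ if and only if $|W\setminus V|\ge k(\dim\spn W-\dim\spn V)$ for all $V\subseteq W$. A set $W$ attaining $\varrho$ satisfies this with $k=\lfloor\varrho\rfloor$. The union of $t+1$ of these bases is $t$-robust, so $\kappa\ge k-t$. \qed

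\medskip
\noindent{\bf Proof of Lemma~\ref{lem:design}.} In Design (a), write $x=A\gamma$ with $\gamma$ standard normal. The entries of $\gamma$ are the $\xi_v$, the vectors $Q_{DD}^{-1/2}(Qg_\ell)_D$ at the decoys, the $|K|-r$ coordinates of $Qg_{\ell^*}$ in an orthonormal basis of the range of $Q$, and the fresh variables. Counting them shows that $A$ is square. Its entries are bounded, each row has $O(1)$ nonzero entries, and each column has $O(N_1)$. Hence $\lambda_{\max}(\Sigma)=\|A\|^2=O(N_1)$.

We can recover $\gamma$ from $x$. The vector $\xi$ at the parent of $\ell^*$ equals $B_Kx^{(\ell^*)}$. Every other $\xi_v$ follows from $\xi_{v^-}-\xi_v=B_{V_i}x^{(v)}$ along at most $2\kappa$ edges. The entries belonging to a leaf then follow by subtraction. Thus each row of $A^{-1}$ has bounded norm. The fresh variables form an identity block, and there are $O(M)$ other rows, so $1/\lambda_{\min}(\Sigma)=O(M)$.

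If $w$ has at most $2s$ nonzero entries, then $A^\top w$ has $O(1)$ nonzero entries and $|A^\top w|=O(|w|)$. Also $w=(A^{-1})^\top(A^\top w)$ combines $O(1)$ rows of $A^{-1}$, so $|w|=O(|A^\top w|)$. This proves Condition A.

Designs (b) and (c) add to $\Sigma$ a positive semidefinite matrix of norm at most one. This preserves Condition A and the bound on $\lambda_{\max}$ after $C_1$ is enlarged. In (c) the added matrix is $\nu I$. In (b), $\Sigma$ dominates the conditional covariance given $\xi_o$, which is obtained by setting $\xi_o=0$. The $N_1$ branches at the root are then independent. In each branch the map from the latent to the observed variables is square. It is inverted by recovering the $\xi_v$ from the root downward and using $\omega=\nu^{-1/2}(B_Kx^{(\ell^*)}-\xi_{(\ell^*)^-})$. The inverse has squared Frobenius norm $O(N^{\kappa-1}+1/\nu)$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower}.} The case $\kappa=0$ is trivial. Parts (b) and (c) reduce to (a) if $\Lambda=\infty$, so in those parts we assume $\Lambda<\infty$. Each part uses the design with the same letter.

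{\it Step 1: the parameters.} Let $\bar L=L/C_1$, $\bar\Lambda=\Lambda/(2C_1)$, and $\bar p=p/s$. All are at least one if $\delta_0\le1/(2C_1)$. We choose
\begin{itemize}
\item[(a)] $N_1=N=\lfloor\min(\bar L^\kappa,\bar\Lambda,\bar p)^{1/\kappa}\rfloor$;
\item[(b)] $\nu=1/\bar\Lambda$, $N_1=\lfloor\min(\bar L,\bar p)\rfloor$, and $N=\lfloor\min(N_1^{\kappa-1},\bar\Lambda,\bar p/N_1)^{1/(\kappa-1)}\rfloor$, with $N=1$ if $\kappa=1$;
\item[(c)] $\nu=1/\Lambda$ and $N_1=N=\lfloor\min(\bar L^\kappa,\bar p)^{1/\kappa}\rfloor$.
\end{itemize}
In each case $sM\le p$, and $M$ is at least a constant times the minimum in the theorem. By Lemma~\ref{lem:design}, Conditions A--C hold for every $\ell^*$ and all types. We draw $\ell^*$ and the types independently and uniformly, once for the whole sample. Take a method of size $d=d_t^*$ as in the definition of $d_t^*$. It admits a variable of $\ell^*$ with probability at least $1/2$.

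{\it Step 2: only $t$ columns of the true leaf matter.} For a type $D$, obtain ${\bf X}^D$ from ${\bf X}$ by replacing the columns $K\setminus D$ of $\ell^*$ with fresh normal columns, of variance $1+\nu$ in (c) and one otherwise. Let $E_D$ be the event that, in the run on $({\bf X}^D,{\bf y})$, some winner meets $\ell^*$. All runs use the same seed.

Suppose that the actual run has a winner meeting $\ell^*$, and let $A$ be the first one. Choose a type $D$ that contains the part of $A$ in $\ell^*$. If the run on ${\bf X}^D$ has no earlier winner meeting $\ell^*$, the two runs have the same history up to this step, because sets avoiding $\ell^*$ receive the same scores in both. At this step $A$ also has the same score in both runs, and it beats every set avoiding $\ell^*$. So $E_D$ occurs in either case. There are at most $2^s$ types, and hence $\Pr(E_D)\ge2^{-s-1}$ for some $D$. We fix this $D$.

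{\it Step 3: a reference law.} Consider the experiment in which all $M$ leaves are decoys with independent uniform types, and $\ell^*$ is an independent uniform leaf. The response is $h(\xi_o,x')+\epsilon$ in (a) and (c), and $h(\xi_o+\sqrt\nu\omega,x')+\epsilon$ in (b). In (c), the noise $\sqrt\nu\omega$ is added to $x$ after the response is generated. In this experiment the run is independent of $\ell^*$, and its winners contain at most $d+t\le2d$ variables in total. A winner therefore meets $\ell^*$ with probability at most $2d/M$.

Let $\Pr_0$ be this experiment conditioned on $\ell^*$ having type $D$, and regard its design matrix as ${\bf X}^D$. Then $\Pr_0(E_D)\le2^{s+1}d/M$. Let $I$ be the Kullback--Leibler divergence of $\Pr$ from $\Pr_0$ for the joint law of $\ell^*$, the other types, the seed, and $({\bf X}^D,{\bf y})$. Data processing gives $\Pr(E_D)\log\{1/\Pr_0(E_D)\}\le I+\log2$. Hence
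\begin{equation}
\label{eq:fano}
d\ge cM\exp(-2^{s+1}I).
\end{equation}

{\it Step 4: the divergence.} Given $\ell^*$ and the types, the observations are independent, so it suffices to consider one of them. In (a) the two laws agree, and $I=0$. In (c), condition on $\omega$ and on the vector $x$ of Design (a). Only the mean of $y$ differs, so
$$
I\le n\,\E\{f(x_\T+\sqrt\nu\omega_\T)-f(x_\T)\}^2/(2\sigma^2)\le Cn\nu .
$$

In (b), let ${\cal F}$ consist of $y$, all the $\xi_v$, and all the variables of ${\bf X}^D$ except $x_D^{(\ell^*)}$. Its law is the same under $\Pr$ and $\Pr_0$. Given ${\cal F}$, the vector $Q_{DD}^{-1/2}(x_D^{(\ell^*)}-B_D^\top\xi_{(\ell^*)^-})$ is standard normal under $\Pr_0$. Under $\Pr$ it is the sum of $U=\sqrt\nu Q_{DD}^{-1/2}B_D^\top\omega$ and a standard normal vector independent of $(\omega,{\cal F})$.

Let $U'$ be a conditionally independent copy of $U$ given ${\cal F}$. We bound the divergence by the chi-square divergence of this normal mixture. Using $e^u-1\le u+u^2e^{|u|}$ and the Cauchy--Schwarz inequality, we get
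$$
I/n\le\E\exp(U^\top U')-1\le\E|\E(U\mid{\cal F})|^2+\E\{|U|^4\exp(|U|^2)\}.
$$
The last term is $O(\nu^2)$ when $\delta_0$, and hence $\nu$, is small enough. For the first term, a law with mean $u$ has divergence at least $|u|^2/2$ from the standard normal law. Thus $\E|\E(\omega\mid{\cal F})|^2$ is at most twice the mutual information of $\omega$ and ${\cal F}$. This equals the mutual information of $\omega$ and $y$ given $(\xi_o,x')$, so
$$
\E|\E(\omega\mid{\cal F})|^2\le\sigma^{-2}\E\{h(\xi_o+\sqrt\nu\omega,x')-h(\xi_o,x')\}^2\le C\nu .
$$
Therefore $I\le Cn\nu^2$. Substituting the three bounds in~\eqref{eq:fano} completes the proof. \qed

\medskip
We now turn to the upper bounds, where constants may also depend on $\delta$. For a variable with bounded variance, the median of $\lceil8\log(1/\beta)\rceil$ block means has error $O\{\sqrt{\log(1/\beta)/n}\}$ with probability at least $1-\beta$~\cite{lugosi2019}. There are at most $3(p+1)^{2q}$ moments. Hence, if $\tau\le1$ and $n\ge C\tau^{-2}\log p$, the following event has probability at least $1-1/(4p)$:
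\begin{equation}
\label{eq:event}
\mbox{all entries of $\hat\Sigma$, $\hat\mu_\alpha$, $\hat\psi_\alpha$ and all $\hat J(F,c)$ have error at most $\tau$,}
\end{equation}
simultaneously for all $|F|\le s$ and $|c|=1$.

Let $\theta$ be the smallest positive value of
$$
\max\{|w_j|:w\in\R,\ |w|\le1,\ w\mbox{ supported on }A\}
$$
over the finitely many pairs $j\in\T$, $A\subseteq\T$. It depends only on $f$.

\begin{lem}
\label{lem:anchor}
There are constants $\tau_0>0$ and $R\ge1$ such that on~\eqref{eq:event} with $\tau\le\tau_0$:
\begin{itemize}
\item[(i)] $|v_\alpha|_1+|\psi_\alpha|_1\le R$, and every $w\in\R$ with $|w|\le1$ equals $\sum_\alpha c_\alpha v_\alpha$ for some $c$ with $|c|_1\le R$;
\item[(ii)] $\max_\alpha|v_{\alpha j}|$ is at least $\theta/R$ for $j\in\T$ and is zero otherwise;
\item[(iii)] $|\hat v_\alpha|_1\le R$ and $\|\hat v_\alpha-v_\alpha\|_\Sigma^2\le\Delta^2:=4R^2\{\tau+1/(\delta m)\}$.
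\end{itemize}
\end{lem}

\noindent{\bf Proof of Lemma~\ref{lem:anchor}.} We first study $J$. Let $u=c^\top x_F$ with $|c|=1$, and let $\zeta=\Sigma_{\T F}c$. Write $x_\T=\zeta u/{\rm var}(u)+x''$ with $x''$ independent of $u$. If $P\zeta=0$, then $y$ is independent of $u$, and $J(F,c)=0$. Otherwise, let $k\ge1$ be the largest integer with $\partial_\zeta^kf\not\equiv0$. Then $\E(y^2\mid u)$ is a polynomial of degree $2k$, because its leading coefficient is a positive multiple of
$$
\E\{\partial_\zeta^kf(x'')\}^2=\E\{\partial_\zeta^kf(x_\T)\}^2>0 .
$$
So $J(F,c)>0$. Both $J(F,c)$ and $|P\zeta|$ are continuous functions of the covariance matrix of $(x_\T,u)$. By Condition A, this matrix lies in a compact set on which $\Sigma_{\T\T}$ and ${\rm var}(u)$ are nonsingular. The two functions have the same zeros there, so a positive lower bound for either gives a positive lower bound for the other.

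We claim that $\varsigma(F)=\min_{|c|=1}|P\Sigma_{\T F}c|$ is bounded below by a positive constant after each anchor step. Suppose that $|F|<\dim\R$, and that $F$ is empty or satisfies the claim. Take a unit vector $w\in\R$ orthogonal to the columns of $\Sigma_{\T F}$. Since $|\Sigma_{\T\T}w|\ge\delta$, some $j\in\T$ has $|w^\top\Sigma_{\T j}|\ge\delta/\sqrt s$. The column $P\Sigma_{\T j}$ has norm at most $1/\delta$ and distance at least $\delta/\sqrt s$ from the range of $P\Sigma_{\T F}$. So $j\notin F$, and $\varsigma(F\cup\{j\})$ is bounded below. The population score of $j$ is therefore bounded below. If $\tau_0$ is small, so is the population score of the winner $k$, and hence so is $\varsigma(F\cup\{k\})$. The claim follows by induction. At the end, $P\Sigma_{\T F}$ maps onto $\R$.

Suppose that $w\in\R$ is orthogonal to every $v_\alpha$, and let $\phi=\partial_wf$. Then $\phi(x_\T)$ is orthogonal to all polynomials in $x_F$ of degree at most $q-1$, so $\E\{\phi(x_\T)\mid x_F\}=0$. Write $x_\T=\Sigma_{\T F}\Sigma_{FF}^{-1}x_F+x''$ with $x''$ independent of $x_F$. Since $\phi(z)=\phi(Pz)$ and $P\Sigma_{\T F}$ is onto, $\E\phi(z+x'')=0$ for all $z\in\mathbb R^s$. This polynomial in $z$ has the same leading part as $\phi$. Hence $\phi\equiv0$ and $w=0$, so the $v_\alpha$ span $\R$.

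The $v_\alpha$ and $\psi_\alpha$ depend continuously on the covariance matrix of $(x_\T,x_F)$. The eigenvalue bounds for $\Sigma_{\T\T}$ and $\Sigma_{FF}$ and the lower bound for $\varsigma(F)$ define a compact set of such matrices, on all of which the preceding argument applies. This proves (i). For $j\in\T$, some $w\in\R$ with $|w|\le1$ has $|w_j|\ge\theta$, so (ii) follows from (i).

For (iii), drop the index $\alpha$ and let $u_i=-R\,{\rm sign}(g_k)e_k$ be the vector chosen in step $i$. Then $|w_i|_1\le R$, $g^\top(u_i-v)\le0$, and $|g-\Sigma(w_i-v)|_\infty\le2R\tau$. Hence $(w_i-v)^\top\Sigma(u_i-v)\le4R^2\tau$. The vectors $z_i=i(w_i-v)$ satisfy $z_{i+1}=z_i+u_i-v$, so
$$
\|z_{i+1}\|_\Sigma^2\le\|z_i\|_\Sigma^2+8iR^2\tau+4R^2/\delta .
$$
Sum over $i<m$ and divide by $m^2$. \qed

\begin{lem}
\label{lem:neighbors}
Assume~\eqref{eq:event}, where $\eta$ and $\Delta$ are small enough constants and $\tau\le\min(\tau_0,\eta)$. Let $S\supseteq G$. Then $|S^+|\le CL|S|$, and every $w\in\R$ that vanishes on $S^+\setminus S$ is supported on $S$.
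\end{lem}

\noindent{\bf Proof of Lemma~\ref{lem:neighbors}.} For each $l$ we have $\sum_k\Sigma_{kl}^2\le L\Sigma_{ll}\le L/\delta$. So at most $L/(\delta\eta^2)$ indices $k$ have $|\Sigma_{kl}|\ge\eta$, which gives the first statement.

Suppose that the second statement fails. By the definition of $\theta$, there is $w\in\R$ that vanishes on $S^+\setminus S$, with $|w|\le1$ and $|w_j|\ge\theta$ for some $j\notin S^+$. Write $w=w'+w''$, where $w'$ is supported outside $S^+$ and $w''$ is supported on $S$. Lemma~\ref{lem:anchor} gives $\hat w=\sum_\alpha c_\alpha\hat v_\alpha$, supported on $G$, with $|\hat w|_1\le R^2$ and $\|\hat w-w\|_\Sigma\le R\Delta$. Since $|\Sigma_{kl}|\le3\eta$ for $k\notin S^+$ and $l\in S$,
$$
\delta\theta^2\le\|w'\|_\Sigma^2=w'^\top\Sigma(\hat w-w'')+w'^\top\Sigma(w-\hat w)\le3\eta\sqrt s(R^2+\sqrt s)+R\Delta/\sqrt\delta .
$$
This is impossible for small $\eta$ and $\Delta$. \qed

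\medskip
\noindent{\bf Proof of Theorem~\ref{thm:upper}.} We work on~\eqref{eq:event}.

{\it Part (a).} Take $m$ and $1/\tau$ to be large constant multiples of $\Lambda$. Then $|\hat v_\alpha-v_\alpha|\le\sqrt\Lambda\Delta<\theta/(2R)$, and Lemma~\ref{lem:anchor}(ii) gives $\hat\T=\T$. The number of admitted variables is $O(m)$.

In the other two parts, $m$ and $\tau$ are constants for which Lemma~\ref{lem:neighbors} holds. Thus $|G|=O(1)$.

{\it Part (c).} The vector $u$ in~\eqref{eq:certificate} satisfies $|u^\top\hat\Sigma u-\|u\|_\Sigma^2|\le\tau(\sqrt s+R^2)^2$. If $j\notin\T$, then $w-\sum_\alpha c_\alpha v_\alpha$ has at most $2s$ nonzero entries, and its $j$th entry is $w_j$. Condition A gives $\|u\|_\Sigma\ge\sqrt\delta\theta-R\Delta$. So for small $\tau$ and $\Delta$, only active variables are certified.

Conversely, suppose that some $w\in\R$ supported on $S$ has $w_j\ne0$. We may take $|w|\le1$ and $|w_j|\ge\theta$, and Lemma~\ref{lem:anchor} gives $c$ with $\|u\|_\Sigma\le R\Delta$. So $S$ certifies $j$.

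It remains to show that every round with $\hat\T\ne\T$ certifies a new variable. Suppose that one does not. Put
$$
W=\T\setminus\hat\T,\qquad K=\T\setminus S_\kappa,\qquad V_i=\T\cap(S_i\setminus S_{i-1})\quad(1\le i\le\kappa).
$$
The sets $V_1,\dots,V_\kappa,K$ are disjoint subsets of $W$. If $|D|\le t$ and $w\in\R$ vanishes on $K\setminus D$, then $w$ is supported on $S_\kappa\cup D$. Since no member of $W$ is certified, $w$ vanishes on $W$. By~\eqref{eq:duality}, $\spn{K\setminus D}=\spn W\ne\{0\}$, so $K$ is $t$-robust.

If $w\in\R$ vanishes on $V_i$, then it is supported on $S_{i-1}$ by Lemma~\ref{lem:neighbors}. It therefore vanishes on $K$, and hence on $W$. So $\spn{V_i}=\spn W$. We have found $\kappa+1$ sets as in~\eqref{eq:index}, which contradicts the definition of $\kappa$. Thus $\hat\T=\T$ after $s$ rounds, each of which admits $O(L^\kappa)$ variables.

{\it Part (b).} We condition on the first half of the sample and show that the test is correct for all $j$ simultaneously. Let $\rho\le1$ be a small constant, and let $z^*=\tilde{\bf X}\Sigma^{-1}e_j$. Its entries have variance at most $\Lambda$, and $\E(\tilde{\bf X}^\top z^*/n')=e_j$. If $n\ge C\Lambda\log p$, Bernstein's inequality for products of normal variables shows that, with probability at least $1-1/(8p)$, for all $j$,
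$$
\tilde\Sigma_{jj}\le2/\delta,\qquad|z^*|^2/n'\le2\Lambda,\qquad|\tilde{\bf X}^\top z^*/n'-e_j|_\infty\le\rho/2 .
$$
Let $z=\tilde{\bf X}\pi$. At each update, ${\rm sign}(g_k)\tilde{\bf X}_k^\top(z^*-z)/n'\ge\rho/2$. So $|z-z^*|^2/n'$ decreases by at least
$$
(\rho\delta/4)\rho-(\rho\delta/4)^2(2/\delta)=\rho^2\delta/8 .
$$
The loop therefore ends within its step limit, with $|\tilde\Sigma\pi-e_j|_\infty\le\rho$ and $|z|^2\le4|z^*|^2\le8\Lambda n'$.

Let $S=\T\cup F$, which has at most $2s$ elements. Write the least squares decomposition $Y_\alpha=\tilde{\bf X}_S\tilde u_\alpha+r_\alpha$. By~\eqref{eq:stein}, the population coefficient is $u_\alpha=v_\alpha+\psi_\alpha$. By Condition A and Chebyshev's inequality, with probability at least $1-C_0/n$, we have $|\tilde u_\alpha-u_\alpha|_1\le\rho$ and $|r_\alpha|^2\le C_0n'$ for all $\alpha$. Then
$$
|z^\top\tilde{\bf X}_S\tilde u_\alpha/n'-u_{\alpha j}|=|(\tilde\Sigma\pi)^\top\tilde u_\alpha-u_{\alpha j}|\le\rho(R+2).
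$$

To bound $z^\top r_\alpha$, condition also on $\tilde{\bf X}_S$ and the responses, which determine $r_\alpha$. The conditional law of $\tilde{\bf X}$ is invariant under the orthogonal maps of $\mathbb R^{n'}$ that fix the columns of $\tilde{\bf X}_S$. These maps preserve $\tilde\Sigma$, and $\pi$ is a function of $j$ and $\tilde\Sigma$. Hence the component of $z$ orthogonal to $\tilde{\bf X}_S$ is spherically symmetric in a space of dimension at least $n'-2s$. Concentration on the sphere shows that, with probability at least $1-1/(8p)$,
$$
|z^\top r_\alpha|\le C|z|\,|r_\alpha|\sqrt{\log p/n'}\quad\mbox{for all $j$ and $\alpha$}.
$$
So $|z^\top r_\alpha|/n'\le\rho$ when $n$ is at least a large multiple of $\Lambda\log p$. Altogether,
$$
|\tilde v_{\alpha j}-v_{\alpha j}|\le\rho(R+3)+\tau<\theta/(2R)
$$
for small $\rho$ and $\tau$. Thus $j$ passes exactly when $j\in\T$.

Now suppose that $\hat\T\ne\T$, and let $S'=G\cup\hat\T$. If $(S')^+\setminus S'$ contains no active variable, then Lemma~\ref{lem:neighbors} gives $\T\subseteq S'$. In either case $(S')^+$ contains a member of $\T\setminus\hat\T$. So $s$ rounds suffice. Each round tests $O(L)$ variables, and each test admits $O(\Lambda)$. The total failure probability is at most $1/(2p)+C_0/n$, which gives the stated bound when $C$ is large. \qed

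\medskip
\noindent{\bf Proof of Corollary~\ref{cor:phase}.} Theorem~\ref{thm:upper}(c) applies in all three cases, (a) applies if $b<1/2$, and (b) applies if $b<1$. For the lower bounds use Theorem~\ref{thm:lower}, noting that $n\le\Lambda^2$ if $b\ge1/2$ and $n\le\Lambda$ if $b\ge1$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:acor}.} Write $f(z)=z^\top Hz/2$, where $H$ is symmetric with zero diagonal. Then $\cov(y,x_k)=0$ and $\cov(y,x_kx_l)=\Sigma_{k\T}H\Sigma_{\T l}$. Choose an active $j$ that is absent from some term of $f$. On the subspace $u_j=0$, both $(Hu)_j$ and $u^\top Hu$ are nonzero polynomials. Pick $u$ at which neither vanishes, and rescale it so that $u^\top Hu=-3(Hu)_j/2$.

Put $v=e_j+u$ and $w=Hv/(Hu)_j$. Then $v_j=w_j=1$ and $v^\top w=1/2$. For $A_1=[e_j,w]$ and $A_2=[v,e_j/2]$, the matrix
$$
A_1^\top A_2=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}
$$
is positive definite. Let $\Pi$ be the projection onto the range of $A_1$, and set
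$$
\Sigma_{\T\T}=A_2(A_1^\top A_2)^{-1}A_2^\top+I-\Pi .
$$
This matrix is positive definite and satisfies $\Sigma_{\T\T}A_1=A_2$. Hence $\Sigma_{\T\T}H\Sigma_{\T\T}e_j$ is a multiple of $e_j$, and $\cov(y,x_jx_k)=0$ for all active $k\ne j$. Since $\sum_{k<l}H_{kl}\cov(y,x_kx_l)={\rm var}\{f(x_\T)\}>0$, there are distinct active $k_0,k_1\ne j$ with $\cov(y,x_{k_0}x_{k_1})\ne0$.

Fix $0<c<\min(a,b,1)/2$. Let $n$ of the remaining variables be proxies of the form $n^{c-1/2}x_{k_0}$ plus independent standard normal noise, and let the others be independent standard normal. Then $\Sigma=(I+\Gamma)\,{\rm diag}(\Sigma_{\T\T},I)\,(I+\Gamma)^\top$ with $\Gamma^2=0$ and $\|\Gamma\|=n^c$. So $\lambda_{\max}(\Sigma)$ and $1/\lambda_{\min}(\Sigma)$ are $O(n^{2c})$. The same factorization on $\T$ together with any $2s$ variables has $\|\Gamma\|\le\sqrt{2s}$, which gives Condition A.

The population aggregated correlation is zero for $x_j$. For each proxy it is at least a constant times $n^{c-1/2}$, through the product with $x_{k_1}$. A polynomial $Z$ of degree at most four in normal variables satisfies $\Pr\{|Z-\E Z|>\lambda\,{\rm sd}(Z)\}\le C\exp(-\sqrt\lambda/C)$~\cite[Theorem 6.7]{janson1997}. Each sample correlation is a smooth function of sample moments of this kind, and the population variances are bounded above and below. Hence, with probability tending to one, all sample correlations have error $O\{(\log p)^2/\sqrt n\}=o(n^{c-1/2})$. All $n$ proxies then rank above $x_j$. \qed

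\end{document}
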